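# Synthesis of Gaussian Trees over Rate-Limited Links: The Rate Region to Within $O(\log\log n)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A latent Gaussian tree can be read as a network in which the nodes pass messages along the edges and the observed nodes must produce samples with a prescribed joint density. We ask which link rates make this possible, with private randomness only and vanishing total variation error. For every latent Gaussian tree with scalar nodes, $n\ge3$ outputs and a nonsingular output covariance, we determine the entire rate region to within $\log\log n+O(1)$ nats per link. All links can operate simultaneously this close to the mutual information across them, whatever the topology and the edge correlations. A new converse shows that the order of this gap is optimal in the worst case. For caterpillar trees the worst-case gap is $\frac12\log\log n\pm O(1)$. The sign pattern of a latent tree is essential: reversing all correlation signs of a latent star, placed on a caterpillar, can raise the required link rate from a constant to $\Theta(\log n)$.

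## 1 Introduction

Let $\mathbf X=(X_1,\dots,X_n)$ be the observed part of a Gaussian graphical model on a tree, the remaining nodes being hidden. The inference side of such *latent Gaussian trees* is well studied. Choi et al. [4] gave consistent algorithms for learning them, and Shiers et al. [5] described the correlation matrices they can produce.

Moharrer, Wei, Amariucai and Deng [1] turned to the *synthesis* problem. They viewed the tree as a layered communication channel driven by Gaussian inputs and Bernoulli sign inputs. Building on Wyner [6] and Cuff [7], they gave codebook rates that suffice to reproduce the output density. Their later works [2, 3] develop this scheme, and [3] leaves the converse open.

In this paper we take the edges of the tree to be actual communication links. We charge each link for the message it carries, rather than each layer for its codebook, and we allow arbitrary processing at the nodes. Only the outputs must have the right law. The question is how much information has to cross each edge.

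This is a strong coordination problem [8], for which matching bounds are scarce even on a line. Bloch and Kliewer [9] gave inner and outer bounds for three terminals. Vellambi, Kliewer and Bloch [10] solved finite-alphabet line networks in three cases: ample common randomness, deterministic relaying, and outputs that form a Markov chain along the line. None of these covers our setting. We therefore look for an approximation that is uniform over all parameters, as was done for Gaussian relay networks in [11].

To see the difficulty, let all hidden nodes on a path equal one variable $Y$. Attach outputs $X_i=Y+Z_i$ in order along the path, with $Y,Z_1,Z_2,\dots$ independent and standard normal. The link beyond which only $j$ outputs remain needs a rate of about $\frac12\log j$ by the cut-set bound. Forwarding a single codeword for $Y$ costs about $\frac12\log n$ on every link, so the description of $Y$ should become coarser as it travels. Each coarsening, however, adds an error shared by all later outputs, and this false positive correlation must be cancelled by a negative one. Heuristically, holding the error to relative size $\varepsilon$ costs $\frac12\log(1/\varepsilon)$, and cancelling it costs about $\varepsilon\log n$. The best balance is $\frac12\log\log n$.

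We prove that no code avoids this loss, and that twice this loss, plus a constant, suffices on every latent Gaussian tree. We also show that the corresponding gap for Gaussian vectors with unrestricted correlation signs is of order $\log n$. The converse is related to the streaming lower bounds for the coin problem of Braverman, Garg and Woodruff [12] and Braverman et al. [13], from which we borrow a telescoping sum of conditional informations. Here a message may depend on outputs not yet generated, and we need a bound that is linear in an arbitrarily small explained variance.

Section 2 states the model, Section 3 gives the results, and Section 4 concludes. The longer proofs are in the appendices.

## 2 Problem Formulation

### 2.1 The signal model and the rate region

Logarithms are natural. Let $T$ be a finite tree, $n$ of whose nodes carry the outputs $\mathbf X\sim\mathcal N(0,\Sigma)$, with $\Sigma\succ0$. Outputs may be internal nodes.

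We call $\mathbf X$ a *latent Gaussian tree on $T$* if there are jointly Gaussian $Y_v$, one per node, with zero mean and unit variance, and numbers $\rho_e\in[-1,1]$, such that:

- $E[Y_uY_v]$ is the product of the $\rho_e$ on the path from $u$ to $v$;
- each output is a nonzero multiple of the variable at its node.

We call $T$ *cubic* if the outputs are exactly its leaves and all hidden nodes have degree three. It is a *caterpillar* if all nodes lie within distance one of some path.

A code of block length $N$ works as follows. Fix a root. Each node uses its incoming message and unlimited private randomness to generate its outgoing messages and, if it is observed, its block $X_i^N$. The message $M_e$ on edge $e$ takes at most $\exp(NR_e)$ values. There is no common randomness. The *rate region* $\mathcal R$ is the closure of the set of $(R_e)$ for which there are codes with output laws $q$ satisfying
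$$\|q_{\mathbf X^N}-\mathcal N(0,\Sigma)^{\otimes N}\|_{TV}\to0 .$$

The joint laws of outputs and messages that codes produce are exactly those with the following property.

**(M)** For each edge $e$, the outputs and messages on the two sides of $e$ are independent given $M_e$.

Indeed, a law with this property can be sampled node by node from any root. Hence the root is immaterial. Our converses also apply to interactive protocols, with $M_e$ the transcript on $e$. Property (M) implies that, given the messages on a set of edges, the components left by deleting those edges are independent, and each depends only on the messages on its boundary.

Let $A_e$ be the set of outputs below $e$ and $B_e$ the set of the remaining outputs. Put
$$I_e=I(\mathbf X_{A_e};\mathbf X_{B_e}),\qquad k_e=\operatorname{rank}\Sigma_{A_eB_e}.$$
Latent Gaussian trees have $k_e\le1$. Every point of $\mathcal R$ obeys the cut-set bound (see Appendix D)
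$$R_e\ge I_e\quad\text{for all }e. \tag{1}$$

### 2.2 The role of the correlation signs

Negating a hidden variable leaves $\Sigma$ unchanged. This is the sign ambiguity studied in [1]. Negating an output is a local operation, so it leaves $\mathcal R$ unchanged. On a tree these two moves make all $\rho_e$ nonnegative, and thus $\mathcal R$ depends only on the $|\rho_e|$.

The signs of the products $\Sigma_{ij}\Sigma_{ik}\Sigma_{jk}$ survive both moves. In a latent Gaussian tree these products are never negative [5]. Section 3.3 shows what happens when this constraint fails.

## 3 Main Results

### 3.1 The rate region of a general latent Gaussian tree

**Theorem 1.** *There is an absolute constant $C$ such that, for every latent Gaussian tree on $T$ with $n\ge3$ outputs and $\Sigma\succ0$,*
$$\{R:\ R_e\ge I_e+\log\log n+C\ \ \forall e\}\ \subseteq\ \mathcal R\ \subseteq\ \{R:\ R_e\ge I_e\ \ \forall e\}.$$
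*If $T$ is a caterpillar, $\log\log n$ may be replaced by $\frac12\log\log n$.*

**Remark 1.** No such bound holds for schemes that also synthesize the hidden variables of the model. By (1) they need $R_e\ge-\frac12\log(1-\rho_e^2)$. On an edge between hidden nodes this diverges as $|\rho_e|\to1$, while $I_e$ can stay bounded.

The proof replaces the hidden variables by cheaper ones. A *layout* for $\Sigma$ is a nondegenerate Gaussian vector $(\mathbf X,W_1,W_2,\dots)$ with $\mathbf X\sim\mathcal N(0,\Sigma)$, together with a subtree $T_k$ for each $W_k$. We require the joint density to be a product of one factor per node, where the factor at $v$ involves only the output at $v$ and those $W_k$ with $v\in T_k$. The *cost* of $W_k$ and the *load* of $e$ are
$$c_k=I(W_k;\mathbf X,W_{-k}),\qquad L_e=\sum_{k:\,e\in T_k}c_k ,$$
where $W_{-k}$ lists the other auxiliary variables. A layout is *simple* if each $W_k$ is scalar and each edge lies in exactly one $T_k$.

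The next three lemmas are proved in Appendices A, B and C.

**Lemma 1.** *The load vector of any layout for $\Sigma$ belongs to $\mathcal R$.*

A fixed error in the covariance drives the total variation to one as $N$ grows. The second lemma shows that a relative error of order $1/\log n$ can be removed at constant cost.

**Lemma 2.** *Let $\Sigma_0$ and $\Sigma$ be covariances of latent Gaussian trees on a cubic $T$, with $0\prec\Sigma_0\preceq\Sigma\preceq(1+\beta)\Sigma_0$. If $\Sigma_0$ has a simple layout with loads $L_e$, then $\Sigma$ has a layout with loads at most $L_e+C_1\beta\log n$, where $C_1$ is an absolute constant.*

The third lemma supplies the approximation.

**Lemma 3.** *Consider a latent Gaussian tree on a cubic $T$ with all $\rho_e\in(0,1)$, and let $0<\beta<1$. Put $h=2$ if $T$ is a caterpillar and $h=1+\log_2n$ otherwise. There is a latent Gaussian tree on $T$ whose covariance satisfies $(1-\beta)\Sigma\preceq\Sigma'\preceq(1+\beta)\Sigma$ and which has a simple layout with*
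$$L_e\le I_e+\tfrac12\log(h/\beta)+5 .$$

*Proof of Theorem 1.* The outer bound is (1). For the inner bound we first make $T$ cubic. Delete branches with no outputs, and suppress hidden nodes of degree two, which simply forward their message. Move each internal output to a new leaf, and split nodes of degree above three, using new edges with $\rho_e=1$. The new edges lie inside nodes of the original network, so a code for the new tree is a code for the old one. A caterpillar can be kept a caterpillar. By Section 2.2 we may assume $\rho_e\ge0$.

Let $\beta=1/(6\log n)$. Perturb the $\rho_e$ into $(0,1)$ and apply Lemma 3. If the perturbation is small enough, we obtain $(1-2\beta)\Sigma\preceq\Sigma'\preceq(1+2\beta)\Sigma$, with loads at most $I_e+\frac12\log(h/\beta)+6$.

The matrix $\Sigma_0=\Sigma'/(1+2\beta)$ has a simple layout with the same loads, and $\Sigma_0\preceq\Sigma\preceq(1+6\beta)\Sigma_0$. By Lemmas 2 and 1, the rates $I_e+\frac12\log(h\log n)+O(1)$ belong to $\mathcal R$. ∎

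### 3.2 A converse for the caterpillar

The following theorem is proved in Appendix E.

**Theorem 2.** *For every $n\ge3$ there is a latent Gaussian tree on the cubic caterpillar with $n$ leaves, with all $\rho_e\in(0,1)$, such that every $R\in\mathcal R$ satisfies*
$$\max_e\,(R_e-I_e)\ \ge\ \tfrac12\log\log n-2 .$$

**Remark 2.** By Theorems 1 and 2, the worst-case gap to the cut-set bound is $\Theta(\log\log n)$ over all latent Gaussian trees, and $\frac12\log\log n\pm O(1)$ over caterpillars. In particular, no constant gap holds uniformly in $n$.

### 3.3 Synthesis without the sign constraint

Consider the covariances
$$\Sigma^+=\Big(1-\frac1n\Big)\mathbf I+\frac{\mathbf 1\mathbf 1'}{2n},\qquad \Sigma^-=\mathbf I-\frac{\mathbf 1\mathbf 1'}{2n}.$$
They have the same diagonal and opposite off-diagonal entries. Both have $k_e=1$ and $I_e\le\frac12\log2$ for every split of the outputs. The first is a latent star, while the second has negative triple products. The following theorem is proved in Appendix F.

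**Theorem 3.** *(1) For any $\Sigma\succ0$ and any tree $T$, the rates $R_e=I_e+\frac{k_e}2\log(16n)$ belong to $\mathcal R$.*

*(2) On the cubic caterpillar with $n\ge3$ leaves, the region of $\Sigma^+$ contains the point with all rates equal to $\frac12\log 2$. Every point in the region of $\Sigma^-$ has $\max_eR_e\ge\frac1{27}\log n-1$.*

**Remark 3.** Among Gaussian vectors with $k_e\le1$ on all edges, the worst-case gap is therefore $\Theta(\log n)$. The rank conditions of a latent tree alone do not give Theorem 1.

## 4 Conclusion

We characterized, to within $\log\log n+O(1)$ per link, the rates at which a latent Gaussian tree can be synthesized over its own edges, and we showed that the gap to the cut-set bound has this order in the worst case. The ambiguous signs do not affect the region, whereas negative triple products can make the gap exponentially larger. For general trees a factor of two remains between the leading constants of Theorems 1 and 2. The exact region of an individual tree also remains open.

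## Appendix A: Proof of Lemma 1

We use the soft covering lemma [7]. Let $(W,V)$ be nondegenerate Gaussian and $r>I(W;V)$. Draw $\lceil\exp(Nr)\rceil$ independent codewords from the law of $W^N$, and send a uniformly chosen one through the memoryless channel from $W$ to $V$. Then the expected $L^1$ distance between the output density and the density of $V^N$ tends to zero.

Let $p$ be the $N$-fold density of the layout and $p_k$ the marginal of $W_k^N$. Draw independent codebooks $\mathcal C_k$ from $p_k$, at rates above $c_k$, and let $\mu_k$ be their empirical measures. For codeword indices $m=(m_k)$ define
$$F(x,w)=\frac{p(x,w)}{\prod_kp_k(w_k)},\qquad Q(x,m)=\frac{F(x,w(m))}{\prod_k|\mathcal C_k|}.$$
Then $\sum_mQ(x,m)=\int F\prod_kd\mu_k$, while $p(x)=\int F\prod_kdp_k$.

Replace $\mu_k$ by $p_k$ one index at a time. The codebooks are independent and $E\mu_j=p_j$. By the triangle inequality, the expected $L^1$ change in step $k$ is at most
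$$E\iint\Big|\int p(x,w_{-k}\mid w_k)\,d(\mu_k-p_k)(w_k)\Big|\,dw_{-k}\,dx ,$$
which vanishes by soft covering. So for some codebooks the $x$-marginal of $Q$ approaches $p$ in $L^1$. The same holds after $Q$ is normalized to a probability law.

Put $M_e=(m_k:e\in T_k)$. The function $Q$ is a product of node factors. Since $T_k$ is connected, an index not included in $M_e$ occurs on only one side of $e$. Hence (M) holds, and the normalized $Q$ is the law of a code. ∎

## Appendix B: Proof of Lemma 2

**Interface variables.** Let $\mathbf V$ be any centered, possibly singular, Gaussian vector indexed by the outputs of a rooted tree. Put $U_e=E[\mathbf V_{B_e}\mid\mathbf V_{A_e}]$. Its covariance has the same rank as $\operatorname{Cov}(\mathbf V_{A_e},\mathbf V_{B_e})$, and $\mathbf V_{A_e}$ and $\mathbf V_{B_e}$ are independent given $U_e$. For another edge $g$, the variable $U_g$ is a function of:

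- $\mathbf V_{A_e}$, if $g$ is below $e$;
- $(U_e,\mathbf V_{B_e})$, if $g$ is above $e$, by the conditional independence just stated;
- $\mathbf V_{B_e}$, otherwise.

Thus $(\mathbf V,U)$ satisfies (M), with $U_e$ in place of $M_e$.

**Decomposing the error.** Let $K=\Sigma_0^{-1}-\Sigma^{-1}$, so that $0\preceq K\preceq\beta\Sigma^{-1}$. By the block inversion formula, inverting a positive definite matrix preserves the rank of an off-diagonal block. Hence $\operatorname{rank}K_{A_eB_e}\le2$. Take $\mathbf V\sim\mathcal N(0,K)$ with its interface variables.

A tree with at least two nodes and maximum degree at most three has an edge whose deletion leaves at most $3/4$ of the nodes in each part. Delete edges recursively in this way until none remain. Each edge belongs to $O(\log n)$ of the components that arise.

Reveal $U_e$ when $e$ is deleted. The resulting increment of the conditional mean of $\mathbf V$ has covariance of rank at most two. By (M), it vanishes outside the component being split. Once every $U_e$ is revealed, the coordinates of $\mathbf V$ are conditionally independent. Therefore
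$$K=\sum_jf_jf_j'+\Lambda ,$$
where $\Lambda\succeq0$ is diagonal, each vector $f_j$ is supported on a subtree $T_j'$, and each edge lies in $O(\log n)$ of these subtrees.

**Correcting it.** Let $p_0(x,w)$ be the density of the given layout. Draw $\mathbf X\sim\mathcal N(0,\Sigma)$ and draw $W$ from $p_0(w\mid\mathbf X)$. Put $P_j=f_j'\mathbf X+G_j$ with independent standard normal $G_j$, as in the Hubbard–Stratonovich transformation. The joint density at $(x,w,z)$ is proportional to
$$p_0(x,w)\exp\Big(\tfrac12x'Kx-\tfrac12\sum_j(z_j-f_j'x)^2\Big)=p_0(x,w)\exp\Big(\tfrac12x'\Lambda x+\sum_jz_jf_j'x-\tfrac12\sum_jz_j^2\Big).$$
This is a layout for $\Sigma$, with $P_j$ assigned to $T_j'$.

Since $f_jf_j'\preceq\beta\Sigma^{-1}$, the cost of $P_j$ is $\frac12\log(1+f_j'\Sigma f_j)\le\beta/2$. The conditional variance of $W_k$ given all other variables is unchanged, and its variance grows by a factor of at most $1+\beta$. So its cost grows by at most $\beta/2$. Each load therefore grows by $O(\beta\log n)$. ∎

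## Appendix C: Proof of Lemma 3

Root $T$ at a leaf $o$ and divide each $Y_v$ by $E[Y_vY_o]$. Rescaling the outputs does not affect the claim, so we may take them to be these rescaled variables. Now $Y_o\sim\mathcal N(0,1)$, and each edge $e$ adds an independent Gaussian increment of some variance $\sigma_e>0$. We regard $\sigma_e$ as the length of $e$, and $Y$ as a Brownian motion on the tree.

**Step 1: a random flow.** For $\alpha\in\mathbb R^n$ put $\phi_e=\sum_{l\in A_e}\alpha_l$. Then
$$\alpha'\Sigma\alpha=\Big(\sum_l\alpha_l\Big)^2+\mathcal E(\phi),\qquad\mathcal E(\phi)=\sum_e\sigma_e\phi_e^2 . \tag{2}$$
The vectors $\phi$ that arise are the *flows*: $\phi_e=\phi_f+\phi_g$ at each hidden node with incoming edge $e$ and outgoing edges $f,g$.

Let $\Phi$ be the Gaussian flow with density proportional to $\exp(-\mathcal E/2)$. Its covariance is a form of the transfer currents of electrical network theory [14]. Put
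$$\kappa_e=\operatorname{Var}\Phi_e=\max_{\phi\neq0}\frac{\phi_e^2}{\mathcal E(\phi)},\qquad\xi_e=\frac{\Phi_e}{\sqrt{\kappa_e}},\qquad\gamma_{ef}=E[\xi_e\xi_f].$$
Given $\Phi_e$, the flows on the two sides of $e$ are independent. Hence the correlations $\gamma$ multiply along paths.

At a hidden node, integrating out the three branches leaves a density for $(\Phi_f,\Phi_g)$ proportional to
$$\exp\big(-\tfrac12[r_0(\phi_f+\phi_g)^2+r_1\phi_f^2+r_2\phi_g^2]\big),\qquad r_0,r_1,r_2>0 .$$
With $(a,b,c)=(r_0,r_1,r_2)/(r_0r_1+r_0r_2+r_1r_2)$, inversion gives
$$\kappa_e=b+c,\quad\kappa_f=a+c,\quad\kappa_g=a+b,\quad E[\Phi_e\Phi_f]=c,\quad E[\Phi_f\Phi_g]=-a .$$
So two edges are positively correlated if one is below the other, and negatively correlated otherwise.

Let $\theta=-\log\gamma_{ef}^2=\log(1+a/c)+\log(1+b/c)$. Using $x/(1+x)\le\log(1+x)$ for the second inequality, we get
$$|\log(\kappa_f/\kappa_e)|\le\theta,\qquad\kappa_g\le\theta\max(\kappa_e,\kappa_f). \tag{3}$$

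**Step 2: blocks.** Partition the edges into descending paths by continuing, at each hidden node, toward a child with the most leaves below it [15]. The *level* of a path is the number of other paths met on the way to the root. Each change of path at least halves the number of leaves below, so there are at most $1+\log_2n$ levels. A caterpillar rooted at an end leaf has at most two. Thus there are at most $h$ levels.

Cut each path, from the top, into *blocks*. A block is a maximal run $e_1,\dots,e_s$ with $\gamma_{e_1e_s}\ge1/2$. Its *side edges* $g_1,\dots,g_{s-1}$ are the third edges at its inner nodes. Each side edge starts a path, and so is the first edge of another block.

Let $\kappa_\Gamma$ be the largest $\kappa_e$ in a block $\Gamma$. The values of $\theta$ inside a block sum to at most $\log4$, so (3) gives
$$\kappa_e\ge\kappa_\Gamma/4\quad(e\in\Gamma),\qquad\sum_j\kappa_{g_j}\le2\kappa_\Gamma . \tag{4}$$

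Let $F$ be the set of first edges of blocks. We claim that every flow satisfies
$$\sum_{f\in F}\phi_f^2/\kappa_f\le6h\,\mathcal E(\phi). \tag{5}$$
For any set of edges, the best constant in such an inequality is the operator norm of the covariance of the corresponding $\xi_f$. It suffices to bound this norm by $6$ on each level.

The top edges of the paths in one level are pairwise incomparable. Their correlation matrix is thus $\mathbf I-A$, with $A$ entrywise nonnegative. It is positive semidefinite, so the Perron–Frobenius theorem gives $\|A\|\le1$. Hence $\|\mathbf I-A\|\le2$.

For $f\in F$ on a path with top edge $t$, write $\xi_f=\gamma_{tf}\xi_t+\zeta_f$. The residuals $\zeta$ of different paths in the level are independent of each other and of the top edges. Consecutive members of $F$ on a path have correlation below $1/2$. It follows that $\sum_f\gamma_{tf}^2\le4/3$ on each path. It also follows that the covariance of the $\xi_f$ on a path has row sums at most $3$, so the covariance of its $\zeta_f$ has norm at most $3$. The norm for the level is at most $2\cdot\frac43+3<6$, which proves (5).

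**Step 3: rounding the lengths.** Let $\eta=\beta/(72h)$ and $\delta_\Gamma=\eta/\kappa_\Gamma$. Modify each block $\Gamma$ as follows, writing $\delta=\delta_\Gamma$.

1. Lengthen the last edge by $\delta$.
2. Divide the block into *segments* from the top, ending each segment at the first node at distance at least $\delta$ from its start.
3. In each segment, move all inner nodes to the point at distance $\delta/2$ from the start. Call this the *marked point* of the segment.

The new lengths are nonnegative and define a latent Gaussian tree, with covariance $\Sigma'$ and energy $\mathcal E'$.

Measured from the top of the block, the last node has moved by $\delta$ and every other node by at most $\delta/2$. Put $V=\sum_j|\phi_{g_j}|$ and $\mu=|\phi_{e_1}|+V$. Since $\phi_{e_j}-\phi_{e_{j+1}}=\phi_{g_j}$, we have $|\phi_{e_j}|\le\mu$. By summation by parts, the energy in the block changes by at most
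$$\delta\phi_{e_s}^2+\frac\delta2\sum_{j<s}|\phi_{e_j}^2-\phi_{e_{j+1}}^2|\le\delta\mu^2+\delta\mu V\le4\delta(\phi_{e_1}^2+V^2).$$
By Cauchy–Schwarz and (4), this is at most
$$4\eta\,\frac{\phi_{e_1}^2}{\kappa_{e_1}}+8\eta\sum_j\frac{\phi_{g_j}^2}{\kappa_{g_j}} .$$
Each member of $F$ occurs once as a first edge and at most once as a side edge. So (5) gives $|\mathcal E'-\mathcal E|\le72\eta h\,\mathcal E=\beta\mathcal E$. By (2), $(1-\beta)\Sigma\preceq\Sigma'\preceq(1+\beta)\Sigma$.

**Step 4: the layout.** For each segment $p$, let $W_p$ be the value of the new Brownian motion at the marked point, and take $T_p=p$. All inner nodes of $p$ have the value $W_p$.

Consider the joint density of the $W_p$ and the values at the remaining nodes. It is the density of $Y_o$ times two Gaussian factors per segment, which join $W_p$ to the values at the two ends of $p$. Each factor has variance at least $\delta_\Gamma/2$, where $\Gamma\supseteq p$. Assign each factor to its end node, and integrate out the remaining hidden values, each of which occurs at one node only. The result is a simple layout.

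Let $e\in p\subseteq\Gamma$. The variable $W_p$ occurs in its own two factors, and in one factor for each side edge $g$ at an inner node of $p$. Write $\Gamma(g)$ for the block of $g$. By (4),
$$\frac1{\operatorname{Var}(W_p\mid\mathbf X,W_{-p})}\le\frac4{\delta_\Gamma}+\sum_g\frac2{\delta_{\Gamma(g)}}\le\frac{4\kappa_\Gamma+8\sum_g\kappa_g}{\eta}\le\frac{80\kappa_e}\eta .$$

Take the flow with $\phi_e=1$ and $\mathcal E(\phi)=1/\kappa_e$. Represent it by $\alpha$, choosing $\alpha_o$ so that $\sum_l\alpha_l=0$, and let $S=\sum_{l\in A_e}\alpha_lX_l$. In the original model, (2) gives $\operatorname{Var}(S\mid\mathbf X_{B_e})\le1/\kappa_e$. Hence
$$I_e\ge\tfrac12\log(\kappa_e\operatorname{Var}_\Sigma S).$$
In the new model $S$ equals $W_p$ plus independent noise, because its coefficients sum to one. So $\operatorname{Var}W_p\le2\operatorname{Var}_\Sigma S$. Combining these bounds,
$$L_e\le I_e+\tfrac12\log(160/\eta)\le I_e+\tfrac12\log(h/\beta)+5 .\qquad∎$$

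## Appendix D: A Multiscale Information Inequality

**Passing to the limit.** Consider codes with bounded rates and $N\to\infty$. Suppose their output laws are within $o(1)$ in total variation of $\mathcal N(0,\Sigma_N)^{\otimes N}$, where $\Sigma_N\to\Sigma\succ0$. We may assume that all output blocks have squared norm $O(N)$. Indeed, a node can replace its block by zero when the squared norm exceeds $2N\Sigma_{ii}$, an event of vanishing probability.

We now drop the superscript $N$. Pass to a subsequence along which the finitely many quantities used below converge. Write $\langle f,g\rangle=\lim E[f\cdot g]/N$ and $\|f\|^2=\langle f,f\rangle$. Let $\mathsf H$ and $\mathsf I$ denote the limits of entropy and mutual information divided by $N$. Then $\langle X_i,X_k\rangle=\Sigma_{ik}$.

Let $q$ be the law of the code. Let $p$ have the exact Gaussian output law, and the same conditional law of the messages given the outputs. If two laws of $(M,V)$ can be coupled to agree with probability $1-\delta$, their values of $H(M\mid V)$ differ by at most $\delta\log|\mathcal M|+\log2$. This follows by conditioning on the indicator of agreement. Hence every limiting conditional entropy of messages is the same under $p$ and $q$.

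This gives two facts. In both, $M$ is any collection of messages, and $Y$ is either one output block or a constant.

**(F1)** Let $S$ be a linear form in the outputs that, under $\Sigma$, has variance $s>0$ and is independent of $Y$. If $g=E_q[S\mid M,Y]$, then
$$\mathsf I(M;S\mid Y)\ge\tfrac12\log\frac{s}{\|S-g\|^2}\ge\frac{\|g\|^2}{2s}.$$
The first inequality is the Gaussian rate-distortion bound under $p$. The limiting distortion is the same under $p$ and $q$, because $|g|^2=O(N)$. The second inequality uses $\|S-g\|^2=s-\|g\|^2$.

**(F2)** If linear forms $S_1,S_2,\dots$ are independent given $Y$ under $\Sigma$, then $\sum_k\mathsf I(M;S_k\mid Y)\le\mathsf H(M\mid Y)$. This is the chain rule under $p$, where their conditional total correlation is $o(N)$.

Finally, quantize each output symbol to finitely many values, use the continuity of entropy, and refine the quantizer. This shows that $\liminf I_q(\mathbf X_A;\mathbf X_B)/N$ is at least the mutual information under $\Sigma$, for any disjoint sets $A,B$. Together with (M), this proves (1).

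**Lemma 4.** *In this setting, let $Z_1,\dots,Z_t$ be linear forms that, under $\Sigma$, are i.i.d. standard normal and independent of $Y$. Let $M_1,\dots,M_t$ be messages such that, for each $j$, $(Z_{\le j},M_{<j})$ and $(Z_{>j},M_{>j})$ are independent given $(M_j,Y)$. Put*
$$H_j=\mathsf H(M_j\mid Y),\qquad f=E\Big[\sum_{i\le t}Z_i\,\Big|\,M_t,Y\Big],\qquad\varepsilon=\|f\|^2/t .$$
*Then*
$$\varepsilon\log_3t\le12\Big(H_t+\frac1t\sum_{j\le t}H_j\Big).$$

*Proof.* Let $M_j$ be constant for $j\le0$, and let $M_j=M_t$ for $j>t$. For integers $s$ and $\ell\ge1$, let $S_{s,\ell}$ be the sum of the $Z_i$ with $s+\ell<i\le s+2\ell$ and $1\le i\le t$. Put
$$g_{s,\ell}=E[S_{s,\ell}\mid M_s,M_{s+3\ell},Y].$$

*Each scale carries information.* Fix $\ell$ and a residue class of $s$ modulo $3\ell$. Condition on $Y$ and on all $M_s$ in this class. These include $M_t$, so they determine $f$. The sums $S_{s,\ell}$ in the class are then independent, with means $g_{s,\ell}$. Hence, for distinct $s,s'$ in the class,
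$$\langle f,S_{s,\ell}\rangle=\langle f,g_{s,\ell}\rangle,\qquad\langle g_{s,\ell},g_{s',\ell}\rangle=\langle S_{s,\ell},S_{s',\ell}\rangle=0 .$$
Over all $s$, each $Z_i$ occurs in exactly $\ell$ of the sums. Apply Cauchy–Schwarz within each class, and then across the $3\ell$ classes:
$$\ell\varepsilon t=\sum_s\langle f,S_{s,\ell}\rangle\le\sqrt{\varepsilon t}\,\Big(3\ell\sum_s\|g_{s,\ell}\|^2\Big)^{1/2}.$$
So $\sum_s\|g_{s,\ell}\|^2\ge\ell\varepsilon t/3$. Each $S_{s,\ell}$ has variance at most $\ell$, so (F1) and the chain rule give
$$\frac{\varepsilon t}6\le\sum_s\mathsf I(M_s;S_{s,\ell}\mid Y)+\sum_s\mathsf I(M_{s+3\ell};S_{s,\ell}\mid M_s,Y). \tag{6}$$

*The scales add.* Sum (6) over $\ell=1,3,9,\dots$ with $\ell\le t$. There are at least $\log_3t$ such scales.

For fixed $s$, the index sets of the $S_{s,\ell}$ are disjoint. Only $1\le s<t$ contributes to the first sum. By (F2), the first sums total at most $\sum_{j\le t}H_j$.

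In the second sum, fix $j=s+3\ell$. Given $(M_{j-\ell},Y)$, the message $M_j$ is independent of $(M_s,S_{s,\ell})$. Therefore
$$\mathsf I(M_j;S_{s,\ell}\mid M_{j-3\ell},Y)\le\mathsf H(M_j\mid M_{j-3\ell},Y)-\mathsf H(M_j\mid M_{j-\ell},Y).$$
Over the scales this telescopes to at most $\mathsf H(M_j\mid Y)$. Only $1\le j<3t$ contributes, so the second sums total at most $\sum_{j\le t}H_j+2tH_t$. The lemma follows. ∎

## Appendix E: Proof of Theorem 2

Number the leaves along the caterpillar and let $m=n-1$. For $j\le m$, let $M_j$ be the message on the edge separating $X_1,\dots,X_j$ from the other outputs.

Give the edges at leaves $1,\dots,m$ correlation $1/\sqrt2$, and scale these outputs by $\sqrt2$. Give all other edges correlation $1-\tau$. As $\tau\to0$, the covariance tends to that of
$$X_n=Y,\qquad X_i=Y+Z_i\quad(i\le m),$$
with $Y,Z_1,\dots,Z_m$ independent and standard normal. The cut-set value of the edge carrying $M_j$ tends to $\frac12\log(1+j)$.

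Let $\Delta=\frac12\log\log n-2$. By (1) we may assume $\Delta>0$. Suppose the claim fails for every $\tau\in(0,1)$. Letting $\tau\to0$ and $N\to\infty$ together, we obtain codes as in Appendix D with
$$\mathsf H(M_j)\le\tfrac12\log(1+j)+\Delta .$$

Put $Y=X_n$, $Z_i=X_i-Y$ and $H_j=\mathsf H(M_j\mid Y)$. The Markov hypothesis of Lemma 4 follows from (M). Data processing gives $\mathsf I(M_j;Y)\ge\frac12\log(1+j)$, so $0\le H_j\le\Delta$.

Choose $t\le m$ to maximize $H_t+\log t$. Then
$$\log t\ge\log m-\Delta,\qquad\frac1t\sum_{j\le t}H_j\le H_t+\frac1t\sum_{j\le t}\log\frac tj\le H_t+1 .$$

By (M), the function $f$ of Lemma 4 equals $E[\sum_{i\le t}X_i\mid M_t]-tY$. Thus $f/t$ is the error of an estimate of $Y$ from $M_t$. Applying (F1) to the form $Y$, with no conditioning,
$$\|f\|^2\ge t^2\exp\big(-2\mathsf I(M_t;Y)\big)\ge\frac{t^2}{1+t}\exp(2H_t-2\Delta).$$
So $\varepsilon\ge\frac12\exp(2H_t-2\Delta)$, and Lemma 4 gives
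$$\tfrac12\exp(2H_t-2\Delta)\log_3t\le12(2H_t+1)\le12\exp(2H_t).$$
It follows that
$$\log(n-1)\le\Delta+24(\log3)\exp(2\Delta)\le27\exp(2\Delta)=27\exp(-4)\log n<\tfrac12\log n .$$
This is false for $n\ge3$. ∎

## Appendix F: Proof of Theorem 3

**Part (1).** The argument uses the convexity of the set of Gaussian realizations, an idea familiar from stochastic realization theory [16]. After deleting branches without outputs and suppressing hidden nodes of degree two, fewer than $2n$ edges remain.

Let $\mathcal H_e$ be the column space of $\Sigma_{A_eB_e}$. If $g$ is below $e$, then $B_e\subseteq B_g$, so restriction to $A_g$ maps $\mathcal H_e$ into $\mathcal H_g$.

Canonical correlation analysis gives $\mathbf X_{A_e}=\Psi_ea_e+\mathbf X^\perp$. Here the columns of $\Psi_e$ form a basis of $\mathcal H_e$, the vector $a_e=\Pi_e\mathbf X_{A_e}$ is standard normal in $\mathbb R^{k_e}$, $\Pi_e\Psi_e=\mathbf I$, and $\mathbf X^\perp$ is independent of $(a_e,\mathbf X_{B_e})$. With $D_e=\operatorname{Cov}(a_e\mid\mathbf X_{B_e})$, we have $I_e=-\frac12\log\det D_e$.

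Let $Q_e=\Psi_eD_e\Psi_e'$, padded with zeros outside $A_e$. The vector $\Psi_e(a_e-E[a_e\mid\mathbf X_{B_e}])$ is an independent summand of $\mathbf X$, so $Q_e\preceq\Sigma$. Hence
$$\tilde\Sigma=\Sigma-\frac1{4n}\sum_eQ_e\succeq0 .$$
The $(A_g,B_g)$ block of $Q_e$ vanishes unless $g$ is below $e$. So the columns of $\tilde\Sigma_{A_gB_g}$ lie in $\mathcal H_g$.

Take $\mathbf V\sim\mathcal N(0,\tilde\Sigma)$, with interface variables $U_e$ as in Appendix B, and put $\hat V_e=E[\mathbf V_{A_e}\mid U_e]\in\mathcal H_e$. At a node $v$ with incoming edge $e$ and outgoing edges $g$, define
$$\nu_v=\big(V_v,(\hat V_g)_g\big)-\hat V_e ,$$
padded with zeros. The entry $V_v$ is absent if $v$ is hidden, and $\hat V_e=0$ at the root. These vectors sum to $\mathbf V$. By (M) and the tower property, $\nu_v$ has mean zero given $U_e$ and all variables on the upper side of $e$. Hence the $\nu_v$ are independent.

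At each of the two ends of every edge $e$, place an independent $\mathcal N(0,Q_e/(8n))$ vector. The sum $\mathbf X$ of these vectors and all the $\nu_v$ has covariance $\Sigma$. The terms above the midpoint of $e$, restricted to $A_e$, sum to a vector in $\mathcal H_e$, which we write as $\Psi_eW_e$. Each node obtains its output and its outgoing $W_g$ from the incoming $W_e$ and the terms placed at that node.

Condition on all $\nu_v$ and on the sum of the two vectors on each edge. This determines $\mathbf X$ and leaves the $W_e$ independent, with covariances $D_e/(16n)$. So $(\mathbf X,W)$ is nondegenerate, and it is a layout with $T_e=\{e\}$ and
$$\operatorname{Cov}(W_e\mid\mathbf X,W_{-e})\succeq D_e/(16n).$$
Also, $a_e$ equals $W_e$ plus an independent vector, so $\operatorname{Cov}W_e\preceq\mathbf I$. The cost of $W_e$ is at most $I_e+\frac{k_e}2\log(16n)$, and Lemma 1 applies.

**Part (2).** For $\Sigma^+$, write $X_i=G/\sqrt{2n}+\sqrt{1-1/n}\,G_i$ with independent standard normal $G,G_i$. The single variable $G$, assigned to the whole tree, is a layout. Its cost is $\frac12\log\big(1+\frac n{2(n-1)}\big)\le\frac12\log2$.

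For $\Sigma^-$, take codes with all rates at most $R$, and define $M_1,\dots,M_{n-1}$ as in Appendix E. Adding $G/\sqrt{2n}$ to every coordinate of a $\mathcal N(0,\Sigma^-)$ vector gives $\mathcal N(0,\mathbf I)$. The mutual information between $G$ and the result is $\frac12\log2<\frac12$.

Let $J$ be a uniform index of rate $\frac12$, independent of the code. By soft covering there is a codebook $G(J)$ for which the blocks
$$Z_i=X_i+G(J)/\sqrt{2n}$$
are jointly within $o(1)$ of i.i.d. standard normal. By the law of large numbers, after setting a vanishing fraction of the codewords to zero, we may also assume $|G(J)|^2\le2N$ and $\|G(J)\|^2=1$.

Apply Lemma 4 to the outputs $Z_i$, with $t=n$ and $Y$ constant. Take $(M_j,J)$ as the $j$th message for $j<n$, and $J$ as the last one. Then
$$f=\sqrt{n/2}\,G(J)+E\sum_iX_i .$$
The second term has squared norm $o(N)$, since the blocks have squared norm $O(N)$ and their law is within $o(1)$ of a symmetric law. Thus $\varepsilon=\frac12$, and the lemma gives
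$$\tfrac12\log_3n\le12(R+1).$$
Hence $R\ge\frac1{27}\log n-1$. ∎
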